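\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[round]{natbib}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ts}{\theta^\star}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\allowdisplaybreaks

\title{Momentum Q-learning Converges Whenever a Solution Exists,\\ for Almost All Features and Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Momentum has been added to Q-learning to make it faster on problems where it already converges. This paper asks whether momentum can also enlarge the set of such problems. We study the MomentumQ recursion of \citet{weng}, with linear function approximation and Markovian sampling, and construct one deterministic sequence of its three scalar parameters that depends on nothing about the problem. Under nondegeneracy conditions, the iterates converge almost surely, from every initial point, if and only if the projected Bellman equation has a solution. The limit is a solution, and the averaged iterate approaches it at rate $T^{-1/2+o(1)}$. The conditions hold for almost all features and rewards when the number of features is at most half the number of state-action pairs. No monotonicity, contraction, uniqueness or determinant-sign condition is needed. We also show that no step-size sequence, even a signed one, achieves this without momentum, and that our condition on the sampling noise cannot be dropped.
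\end{abstract}

\section{Introduction}

Reinforcement learning looks for good decisions in a Markov decision process (MDP) using only sampled transitions. Q-learning \citep{watkins} is its best-known model-free method. On large problems the Q-function is often replaced by a linear combination of $d$ features. Q-learning then becomes a stochastic root-finding method for a piecewise affine equation $\bar g(\theta)=0$, the projected Bellman equation. Two things can go wrong. The equation may have no solution \citep{defarias}, or it may have a solution that the iteration does not find \citep{baird}. Only the second failure can be blamed on the algorithm.

\citet{weng} added a Nesterov term and a Polyak term to this iteration and called the result MomentumQ. Their analysis assumes that $(\theta-\ts)^T\bar g(\theta)$ is at least a positive multiple of $\norm{\theta-\ts}^2$. Vanilla Q-learning also converges under that assumption, so momentum affects only the speed. Their algorithm, however, leaves three scalar sequences free. We ask:
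\begin{quote}
\emph{If these sequences are fixed once, without seeing the problem, how large can the set of problems solved by MomentumQ be?}
\end{quote}
One might expect the answer to involve a stability condition. MomentumQ only forms prescribed linear combinations of sampled updates. It has no matrix gain, target network or projection, and it never tests whether it has made progress. We show that, outside a set of measure zero, existence of a solution is nevertheless enough.

\subsection{Main Contributions}

First, we construct a single schedule under which MomentumQ converges on every nondegenerate instance that has a solution (Theorem~\ref{thm:main}). There may be several solutions, all of them may repel vanilla Q-learning, and $\norm{\bar g}$ may have spurious local minima. We also prove a high-probability bound of order $T^{-1/2+o(1)}$ for the averaged iterate. Nondegeneracy holds for almost all features and rewards (Proposition~\ref{prop:generic}).

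Second, we show that momentum is responsible. There is a nondegenerate instance with a unique solution on which vanilla Q-learning fails for every sequence of real step sizes (Theorem~\ref{thm:vanilla}).

Finally, we show that some exceptional instances are unavoidable. Without our condition on the sampling noise, no schedule succeeds on all solvable instances, even in dimension two (Theorem~\ref{thm:noise}).

Our result concerns what the recursion is capable of. The schedule is far too slow for practical use, and the constants in our bound depend on the instance. We therefore report no experiments.

\subsection{Related work}

\textbf{Q-learning with linear function approximation:} Convergence of the vanilla iteration is known under conditions that make its mean dynamics stable. These include covariance domination \citep{melo,chenfinite}, diagonal dominance \citep{limlee}, and switching-system criteria \citep{leelim}. \citet{meyn} obtains bounded iterates by changing the behavior policy. Target networks give guarantees when combined with regularization or truncation, which change the equation being solved \citep{zhang,chentarget}, or under joint spectral radius conditions \citep{leetarget}.

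\textbf{Gradient and Newton methods:} The closest results are for Greedy-GQ \citep{maei} and Zap Q-learning \citep{zap}. Both use derivatives of the sampled update to decrease a norm of $\bar g$, and the second stores a $d\times d$ matrix. To conclude that $\bar g(\theta_k)\to0$, \citet[Assumption A2]{zap} require $A^T\bar g(\theta)\neq0$ at every non-root $\theta$ and for every generalized Jacobian $A$ there. We need no such condition and no derivatives. On the other hand, our assumptions exclude ties at a solution and some sparse features, so our theorem does not contain the earlier ones.

\textbf{Momentum-based Q-learning:} \citet{azar}, \citet{devraj} and \citet{weng} use momentum to improve rates or asymptotic covariance. In games, negative momentum \citep{gidel} and negative step sizes \citep{shugart} can make a divergent iteration converge. Those results rely on bilinear or convex-concave structure.

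\textbf{Sources of the techniques:} A difference of consecutive gradients acts as a Jacobian applied to the velocity \citep{alvarez,shi}. Newton steps built from such differences are standard \citep{knoll}, as is the design of linear iterations by complex polynomial approximation \citep{eiermann}. The moving slit in Appendix~\ref{app:poly} is a textbook use of Runge's theorem. Global search with noise that is large away from the target and small near it appears in \citet{engquist}, where the algorithm chooses the noise level by inspecting the objective. What is new here is that a fixed momentum recursion can perform both the Newton step and the selective restart.

\subsection{Organization}

Section~\ref{sec:prelim} sets up the problem, Section~\ref{sec:schedule} defines the schedule, and Section~\ref{sec:results} states the results. All proofs are in the appendices.

\section{Preliminaries}\label{sec:prelim}

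\subsection{Markov Decision Process}

The MDP has a finite state space $\mathcal X$, finite action sets $U(x)$, a transition kernel $P$, real rewards $R(x,u)$ and a discount factor $\gamma\in(0,1)$. A fixed behavior policy generates a single trajectory. The samples $O_k=(x_k,u_k,x_{k+1})$ form a Markov chain on a finite set $\mathcal O$, with stationary distribution $\mu$. Norms are Euclidean.

\subsection{MomentumQ with Linear Function Approximation}

The Q-function is approximated by $\Phi(x,u)^T\theta$, where $\theta\in\R^d$ and $\norm{\Phi(x,u)}\le1$. For $o=(x,u,x')$ let
\[
g(\theta;o)=\Big(\Phi(x,u)^T\theta-R(x,u)-\gamma\max_{u'\in U(x')}\Phi(x',u')^T\theta\Big)\Phi(x,u).
\]
Let $g^\circ(\theta;o)$ be the same expression with $R=0$. Both maps are $2$-Lipschitz in $\theta$, their difference does not depend on $\theta$, and $g^\circ$ is positively homogeneous. Their averages under $\mu$ are $\bar g$ and $\bar g^\circ$. A \emph{root} is a solution of $\bar g(\theta)=0$.

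With $g_k=g(\theta_k;O_k)$, $\theta_{-1}=\theta_0$ and $g_{-1}=0$, Algorithm~2 of \citet{weng} is
\begin{equation}\label{eq:mq}
\theta_{k+1}=\theta_k+(b_k+c_k)(\theta_k-\theta_{k-1})-a_k(1+b_k)g_k+a_kb_kg_{k-1}.
\end{equation}
A \emph{schedule} is a deterministic sequence $(a_k,b_k,c_k)$. Put $\beta_k=b_k+c_k$ and $h_k=a_kb_k$. In terms of the velocity $v_k=\theta_k-\theta_{k-1}$, the recursion reads
\begin{equation}\label{eq:vel}
v_{k+1}=\beta_kv_k-a_kg_k-h_k(g_k-g_{k-1}).
\end{equation}
We specify each step by $(a,h,\beta)$. We will have $h=0$ whenever $a=0$, so $b=h/a$ (with $0/0=0$) and $c=\beta-b$ recover the original parameters.

\section{A Universal Schedule for MomentumQ}\label{sec:schedule}

The schedule consists of epochs $j=2,3,\dots$. Each epoch is a \emph{restart} followed by many \emph{Newton cycles}. In epoch $j$ we write
\[
L=2^{j^2},\qquad \xi=4^{-j^2},\qquad \rho=2^{-j^4},\qquad \varepsilon_i=2^{-\min(i,\,j^5)/2}\quad(i\ge0).
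\]
We also fix
\[
\chi(t)=t(1-t),\qquad \varphi(z)=\int_0^1\exp\Big(-z\int_t^1\chi(s)\,ds\Big)dt,
\]
and note that $\int_0^1\chi=1/6$. The cycles use the following polynomials.

\begin{lemma}\label{lem:poly}
There are real polynomials $q_j(\zeta)=\sum_{l=0}^{m_j}q_{j,l}\zeta^l$, $j\ge2$, with $m_j\le j^3$ and $0<|q_{j,l}|\le2^{j^3}$, that have the following property. For every invertible matrix $A$, of any size, with $\norm A\le2$,
\[
\norm{q_j(e^{-A/6})\varphi(A)-A^{-1}}\le4^{-j^2}\qquad\text{for all sufficiently large }j.
\]
\end{lemma}

\begin{algorithm}[ht]
\caption{Epoch $j$ of the universal schedule}\label{alg}
Unless stated otherwise, a step has $(a,h,\beta)=(0,0,1)$. Such a step is said to \emph{coast}.

\medskip
\textbf{Restart.} Let $\tau=2j+1$.
\begin{itemize}
\item[(R1)] Take $j^{12}$ steps with $a=j^{-36}$. The first has $\beta=0$.
\item[(R2)] Coast for $j^{26}$ steps.
\item[(R3)] Take $2j\tau+1$ steps with $\beta=-1$. Steps number $\tau,2\tau,\dots,2j\tau$ have $a=j^{-28}$.
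\item[(R4)] Coast for $j^{26}$ steps.
\end{itemize}
\textbf{Newton cycles.} Let $\sigma_l=\operatorname{sign}q_{j,l}$ and $\sigma_{m_j+1}=0$. For $i=0,\dots,L-1$, set $N=\rho^{-4}\varepsilon_i^{-2}$ and do the following.
\begin{itemize}
\item[(N1)] For $l=m_j,\dots,1,0$, run a \emph{phase} of $N$ steps. Step $t=0,\dots,N-1$ of the phase has $a=\rho|q_{j,l}|/N^2$ and $h=\chi(t/N)/N$. Step $t=0$ has $\beta=\sigma_l\sigma_{l+1}$.
\item[(N2)] Coast for $N/(2\rho)$ steps, except that the first has $\beta=\sigma_0$.
\end{itemize}
\end{algorithm}

The schedule in Algorithm~\ref{alg} satisfies
\[
a_k\ge0,\qquad b_k\ge0,\qquad a_k\to0,\qquad a_kb_k\to0,\qquad b_k+c_k\in\{-1,0,1\}.
\]
In (N1), the coefficients $b_k$ and $c_k$ are typically large and nearly cancel, as in the tabular schedule of \citet{weng}.

The cycles work as follows. Where $\bar g$ is affine with matrix $A$, the Nesterov term multiplies the velocity by about $e^{-A/6}$ during each phase, while $\theta$ hardly moves. Thus (N1) evaluates $q_j(e^{-A/6})\varphi(A)\bar g(\theta)$ by Horner's rule, and (N2) takes half a Newton step.

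The restart travels from $\theta$ to about $\theta-j^2\bar g(\theta)$, adds a few sampled updates to the velocity, and travels back. The two trips cancel, and only the samples remain. Their size grows with the distance traveled. Away from the roots they move $\theta$ to a distant random point, while at a root their effect tends to zero.

\section{Convergence Analysis under Markovian Sampling}\label{sec:results}

\subsection{Convergence Whenever a Solution Exists}

We use the following assumptions.

\begin{assumption}\label{as:chain}
The chain $(O_k)$ is irreducible and aperiodic on $\mathcal O$.
\end{assumption}
\begin{assumption}\label{as:zero}
The zero-reward equation $\bar g^\circ(\theta)=0$ has only the solution $\theta=0$.
\end{assumption}
\begin{assumption}\label{as:regular}
Every root, if there is any, has a neighborhood on which $\bar g$ is affine with an invertible matrix.
\end{assumption}
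\begin{assumption}\label{as:noise}
For every unit vector $\omega$, the covariance matrix $\Sigma(\omega)$ of $g^\circ(\omega;O)$, $O\sim\mu$, is nonsingular.
\end{assumption}

Assumption~\ref{as:chain} is the usual mixing condition. The other three fail only exceptionally.

\begin{proposition}\label{prop:generic}
Fix $P$, $\gamma$ and a behavior policy that satisfies Assumption~\ref{as:chain} and visits all $n$ state-action pairs. Let $d\le n/2$. For Lebesgue-almost every feature matrix, Assumptions~\ref{as:zero} and~\ref{as:noise} hold, and Assumption~\ref{as:regular} holds for every $R\in\R^n$ outside a finite union of hyperplanes.
\end{proposition}

\begin{example}\label{ex}
Take one state, $\gamma=3/4$, and three actions with features $0,\frac12,1$ and rewards $0,-1,0$. The behavior policy plays the first two with equal probability. Then $4\bar g(\theta)=1+\frac12\theta-\frac34\max(\theta,0)$. All four assumptions hold, and the roots are $-2$ and $4$. The two slopes of $\bar g$ have opposite signs, so the assumptions of \citet{weng} and \citet{zap} both fail. From $\theta_0>4$, vanilla Q-learning with nonnegative step sizes never decreases $\theta$.
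\end{example}

From now on, constants and the phrase ``for large $j$'' may depend on the instance and on $\theta_0$, but never on the sample path. We call epoch $j$ \emph{calm} if every interval $I$ of times within it satisfies
\begin{equation}\label{eq:calm}
\sum_{o\in\mathcal O}\Big|\sum_{k\in I}\big(\mathbf 1\{O_k=o\}-\mu(o)\big)\Big|\le j^3\sqrt{|I|}.
\end{equation}
The next two lemmas describe the two parts of an epoch. Both are pathwise statements.

\begin{lemma}\label{lem:cycle}
Let cycle $i$ of epoch $j$ start at $\theta$. Put $y=\bar g(\theta)$ and $B=1+\norm\theta$.
\begin{itemize}
\item[(a)] All iterates of the cycle have norm at most $2^{O(j^4)}B$.
\item[(b)] Fix an invertible $A$ with $\norm A\le2$, and let $j$ be large, depending also on $A$. Suppose that the epoch is calm and that $\bar g(x)=y+A(x-\theta)$ whenever $\norm{x-\theta}\le\xi\norm y$. Then the cycle ends within $\xi(\norm y+\varepsilon_iB)$ of $\theta-\frac12A^{-1}y$. All its iterates lie within the same distance of the segment from $\theta$ to that point.
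\end{itemize}
\end{lemma}

Let $\theta'$ be the iterate at the start of (R3), and write $\theta'=\norm{\theta'}\omega$ with $\norm\omega=1$. (If $\theta'=0$, use a fixed unit vector.) Let $t_1,\dots,t_{2j}$ be the times in (R3) at which $a\ne0$. Define
\[
Y=\frac1{\sqrt{2j}}\sum_{i=1}^{2j}(-1)^ig^\circ(\omega;O_{t_i}),\qquad \lambda=\sqrt2\,j^{-3/2}\norm{\theta'}.
\]

\begin{lemma}\label{lem:restart}
Let the restart of epoch $j$ begin at $\theta$ and end at $\theta''$, and put $B=1+\norm\theta$. All its iterates have norm $O(j^2B)$ and lie within $O(B/j)$ of the union of the segments $[\theta,\theta']$ and $[\theta',\theta'']$. If the epoch is calm, then
\[
\theta'=\theta-j^2\bar g(\theta)+O(B/j),\qquad \theta''=\theta+\lambda Y+O(B/j).
\]
\end{lemma}

These lemmas lead to the main result.

\begin{theorem}\label{thm:main}
(MomentumQ with the universal schedule) Suppose that Assumptions~\ref{as:chain}--\ref{as:noise} hold. Run \eqref{eq:mq} with the schedule of Algorithm~\ref{alg} from any $\theta_0\in\R^d$.
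\begin{itemize}
\item[(a)] If $\bar g$ has a root, then $\theta_k$ converges almost surely to a root $\ts$, which may be random. Moreover, let $\theta_{\mathrm{out}}$ be the average of $\theta_k$ over $T/2<k\le T$. There is a constant $C$, depending on the instance and on $\theta_0$, such that for every $\delta\in(0,1)$, with probability at least $1-\delta$,
\[
\norm{\theta_{\mathrm{out}}-\ts}\le\frac{\exp\big(C(\log T)^{4/5}\big)}{\sqrt T}\qquad\text{for all }T\ge\exp\big(C\log^5(2/\delta)\big).
\]
\item[(b)] If $\bar g$ has no root, then $(\theta_k)$ is almost surely unbounded.
\end{itemize}
\end{theorem}

\begin{proof}[Proof Sketch for Theorem~\ref{thm:main}]
By homogeneity, $\bar g$ is affine on a whole cone around each root. The vector $Y$ is approximately Gaussian, so each late restart ends well inside such a cone with probability bounded below. The Newton cycles then descend inside the cone to the root. There are enough of them to undo any growth in earlier epochs. After that, the residual is so small that no restart in a calm epoch leaves the cone. Appendix~\ref{app:main} gives the full proof.
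\end{proof}

The theorem does not assume bounded iterates. Its exponent $1/2$ is the usual parametric one. The constant $C$ involves the Gaussian measure of a small ball, and we do not claim that it is polynomial in $d$.

\subsection{Necessity of Momentum and of the Noise Condition}

Our schedule occasionally reverses the velocity. The next result shows that reversing the step size cannot replace this.

\begin{theorem}\label{thm:vanilla}
(Step sizes alone do not suffice) There is an instance with $d=2$ that satisfies Assumptions~\ref{as:chain}--\ref{as:noise}, has a unique root $\ts$, and has the following property. For every deterministic real sequence $(a_k)$ and every $\theta_0\ne\ts$, the iteration $\theta_{k+1}=\theta_k-a_kg_k$ satisfies $\mathbb P(\theta_k\to\ts)<1$.
\end{theorem}

Assumption~\ref{as:noise} lets an error in one coordinate disturb all the others. Without it, part of the parameter can settle on a value that does not extend to a root.

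\begin{theorem}\label{thm:noise}
(Assumption~\ref{as:noise} cannot be dropped) There are two instances with $d=2$ that satisfy Assumptions~\ref{as:chain}--\ref{as:regular} and have roots, with the following property. For every schedule and every $\theta_0$, on at least one of them MomentumQ converges to a root with probability at most $1/2$.
\end{theorem}

\section{Conclusion}

With one fixed schedule, MomentumQ solves every nondegenerate projected Bellman equation that has a solution. Vanilla Q-learning cannot do so with any step sizes. Our proof does not cover roots at which $\bar g$ has a kink, or infinite state spaces. It also remains open which parts of this behavior survive in schedules of practical length.

\appendix
\vspace{1cm}
\noindent\textbf{\Large Appendices}

\section{Proof of Lemma \ref{lem:poly}}\label{app:poly}

We use the Bernstein--Walsh theorem \citep[Section 6.3]{ransford} in the following form. Let $K\subset\mathbb C$ be compact with connected complement, and let $f$ be holomorphic near $K$. Then there are $C<\infty$ and $\kappa<1$ such that, for every $m$, some polynomial of degree at most $m$ is within $C\kappa^m$ of $f$ on $K$.

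For $n\ge1$ let
\[
K_n=\{z:\ 1/n\le|z|\le3,\ \ |\arg z|\notin(1/n,2/n)\}.
\]
Its complement is connected through the two slits. The map $z\mapsto\zeta=e^{-z/6}$ is univalent on $|z|<6\pi$, so the image $K_n'$ of $K_n$ also has connected complement. For $|z|\le4$, the integrand defining $\varphi$ has positive real part, so $\varphi(z)\neq0$. Hence $f(\zeta)=1/(z\varphi(z))$ is holomorphic near $K_n'$.

Fix $n$, and approximate $f$ on $K_n'$ with degree at most $m=\lceil j^{5/2}\rceil\le j^3$. Since $f(\bar\zeta)=\overline{f(\zeta)}$, replacing the coefficients by their real parts does not increase the error. The approximants are uniformly bounded on a disc contained in $K_n'$. Cauchy's estimates on that disc, followed by re-expansion about $0$, bound their coefficients by $C_n^m$. So there is $j_n$ such that, for $j\ge j_n$, the error is less than $8^{-j^2}$ and the coefficients are less than $2^{j^3}$ in absolute value. A small perturbation makes all coefficients nonzero.

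Let $n(j)$ be the largest $n\le j$ with $j_n\le j$, and let $q_j$ be the corresponding polynomial. If there is no such $n$, put $q_j=1$. Then $n(j)\to\infty$. Since $|\varphi|\le2$ on $|z|\le3$, the function $F_j(z)=q_j(e^{-z/6})\varphi(z)-1/z$ satisfies $|F_j|\le2\cdot8^{-j^2}$ on $K_{n(j)}$.

Let $z_0$ be an eigenvalue of $A$, so that $0<|z_0|\le2$. For large $n$, the disc of radius $n^{-2}$ about $z_0$ lies in $K_n$. Indeed, on this disc $|\arg z|\le1/n$ if $z_0$ is positive real, and $|\arg z|\ge2/n$ otherwise. Therefore $|F_j^{(l)}(z_0)|\le2\,l!\,j^{2l}8^{-j^2}$ for large $j$. If $A$ is $d\times d$, its Jordan form gives $\norm{F_j(A)}\le C_Aj^{2d}8^{-j^2}$. This is eventually at most $4^{-j^2}$. \qed

\section{Proof of Proposition \ref{prop:generic}}

View $\Phi$ as an $n\times d$ matrix. Let $D$ be the diagonal matrix of stationary probabilities of the pairs. For a deterministic policy $\pi$, let $P_\pi$ be the transition matrix of $(x,u)\to(x',\pi(x'))$. Put $M_\pi=I-\gamma P_\pi$ and $A_\pi=\Phi^TDM_\pi\Phi$. If $\pi$ is greedy for $\theta$, then
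\[
\bar g(\theta)=A_\pi\theta-\Phi^TDR.
\]

\emph{Assumptions~\ref{as:zero} and~\ref{as:regular}.} The determinant of $A_\pi$ is a polynomial in $\Phi$. It is nonzero when the columns of $\Phi$ are distinct coordinate vectors, because $A_\pi$ is then strictly diagonally dominant. So for almost every $\Phi$, all $A_\pi$ are invertible. This gives Assumption~\ref{as:zero} and shows that $\Phi^TD$ is onto.

Assumption~\ref{as:regular} can now fail only if a root is orthogonal to some nonzero vector $\nu=\Phi(x,u)-\Phi(x,u')$. In that case $\nu^TA_\pi^{-1}\Phi^TDR=0$ for some $\pi$. These equations define finitely many hyperplanes of rewards.

\emph{Assumption~\ref{as:noise}.} Suppose that $\Sigma(\omega)z=0$ for unit vectors $\omega,z$. Then $z^Tg^\circ(\omega;o)$ is constant on $\mathcal O$. Let $\pi$ be greedy for $\omega$. Averaging over the next state gives
\begin{equation}\label{eq:bad}
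(M_\pi\Phi\omega)\odot(\Phi z)\in\R\mathbf 1,
\end{equation}
where $\odot$ is the entrywise product. For each $\pi$, the triples $(\Phi,\omega,z)$ satisfying \eqref{eq:bad} form a semialgebraic set. We show that its dimension is less than $nd$. Its projection to $\Phi$ then has measure zero.

First let $z\ne\pm\omega$. The set $\{(f,f'):(M_\pi f)\odot f'=c\mathbf 1\text{ for some }c\}$ has dimension at most $n+1$. Its part with $c\ne0$ is parametrized by $(c,f')$, and its part with $c=0$ is a finite union of $n$-dimensional subspaces. For fixed $(\omega,z)$, the linear map $\Phi\mapsto(\Phi\omega,\Phi z)$ is onto $\R^{2n}$. These triples therefore have dimension at most
\[
(nd-2n)+(n+1)+(2d-2)\le nd-1.
\]

Now let $z=\pm\omega$. For $f\in\mathbb C^n$, a coordinate of largest modulus shows that
\[
\norm{(M_\pi f)\odot f}_\infty\ge(1-\gamma)\norm f_\infty^2.
\]
Thus $(M_\pi f)\odot f=0$ forces $f=0$. The complex solutions of $(M_\pi f)\odot f=\pm\mathbf 1$ form a bounded algebraic set, which must be finite. By scaling, $\Phi\omega$ lies in a fixed finite union of lines. These triples have dimension at most $(nd-n)+1+(d-1)<nd$. \qed

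\section{Proof of Lemma \ref{lem:cycle}}

In this proof, $H$ denotes a deterministic factor of size $2^{O(j^3)}$ that may change from line to line. Put $\alpha_l=\rho|q_{j,l}|\le1$.

\emph{Step 1: growth.} Let $w_k=-N(\beta_kv_k+h_kg_{k-1})$, which is zero at the start of the cycle. At every step, $\beta=1$ or $h=0$. Hence, during (N1), equation \eqref{eq:vel} is equivalent to
\begin{equation}\label{eq:w}
\theta_{k+1}=\theta_k-\frac1N(w_k+p_kg_k),\qquad w_{k+1}=\beta_{k+1}\Big(w_k+\frac1Ns_kg_k\Big).
\end{equation}
Here, at step $t$ of phase $l$,
\[
p_k=N(a_k+h_k)=\frac{\alpha_l}N+\chi(t/N),\qquad s_k=N^2(a_k+h_k-h_{k+1})=\alpha_l-1+\frac{2t+1}N.
\]
The second formula also holds at $t=N-1$, because $\chi(1)=0$. Both coefficients are bounded by $2$ and change by at most $2/N$ per step within a phase.

So within a phase, $z_k=(\theta_k,w_k)$ obeys $z_{k+1}=z_k+F_k(z_k;O_k)/N$, where $F_k(\cdot;o)$ is $O(1)$-Lipschitz and $F_k(0;o)=O(1)$. At the end of the phase, $w$ is multiplied by $\pm1$. There are at most $j^3+1$ phases. The discrete Gronwall inequality gives $\norm{z_k}\le HB$ throughout (N1), on every sample path. Part (N2) then moves $\theta$ along a straight line by exactly $-w/(2\rho)$, where $w$ is the value at its first step. This proves (a).

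\emph{Step 2: removing the noise.} Let $\bar z_k=(\bar\theta_k,\bar w_k)$ solve \eqref{eq:w} from the same starting point, with $\bar g(\bar\theta_k)$ in place of $g_k$. The noise terms in the recursion for $z_k$ are
\[
\frac1N\sum_{o}\big(\mathbf 1\{O_k=o\}-\mu(o)\big)F_k(z_k;o).
\]
For fixed $o$, the sequence $F_k(z_k;o)$ is bounded by $HB$ and changes by at most $HB/N$ per step within a phase. Summation by parts and \eqref{eq:calm} bound the sum of the noise terms over any initial part of a phase by $HBN^{-1/2}$. Applying Gronwall's inequality phase by phase gives
\[
\norm{z_k-\bar z_k}\le HBN^{-1/2}=H\rho^2\varepsilon_iB
\]
up to the end of (N1). Including (N2), we obtain throughout the cycle, for large $j$,
\begin{equation}\label{eq:noise}
\norm{\theta_k-\bar\theta_k}\le H\rho\,\varepsilon_iB\le\xi\varepsilon_iB.
\end{equation}

\emph{Step 3: the noiseless cycle.} Suppose for the moment that $\bar g(x)=y+A(x-\theta)$ for all $x$. Put $r_k=-N(\bar\theta_k-\bar\theta_{k-1})$. During phase $l$, equation \eqref{eq:vel} becomes
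\begin{equation}\label{eq:r}
r_{k+1}=\beta_kr_k-\frac{\chi(t/N)}NAr_k+\frac{\alpha_l}N\big(y+A(\bar\theta_k-\theta)\big).
\end{equation}
The first step of the cycle discards the incoming velocity, and $\alpha_l\le H\rho$. By Gronwall's inequality, $\norm{r_k}+\norm{\bar\theta_k-\theta}\le H\rho\norm y$ after each step of (N1). For large $j$ this is at most $\xi\norm y$. The trajectory thus stays in the ball on which $\bar g$ is assumed affine, so the calculation is valid under the hypothesis of (b).

Dropping the term $A(\bar\theta_k-\theta)$ from \eqref{eq:r} changes $r_k$ by at most $H\rho^2\norm y$. What remains is multiplication by $\sigma_l\sigma_{l+1}$, followed by Euler's scheme on $[0,1]$ for
\[
\dot r=-\chi(t)Ar+\alpha_ly.
\]
The time-one map of this equation is $r\mapsto e^{-A/6}r+\alpha_l\varphi(A)y$. The accumulated Euler error is at most $H\rho\norm y/N\le H\rho^2\norm y$. If $r^{(l)}$ is the value given by the exact maps after phase $l$, then
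\[
\sigma_lr^{(l)}=e^{-A/6}\,\sigma_{l+1}r^{(l+1)}+\rho\,q_{j,l}\,\varphi(A)y.
\]
Since $\sigma_{m_j+1}=0$, it follows that $\sigma_0r^{(0)}=\rho\,q_j(e^{-A/6})\varphi(A)y$.

The noiseless displacement in (N2) is therefore within $H\rho\norm y$ of $-\frac12q_j(e^{-A/6})\varphi(A)y$. By Lemma~\ref{lem:poly}, the noiseless cycle ends within $(\xi/2+H\rho)\norm y\le\xi\norm y$ of $\theta-\frac12A^{-1}y$. During (N1) it stays within $\xi\norm y$ of $\theta$, and during (N2) it moves along a straight line. Together with \eqref{eq:noise}, this proves (b). \qed

\section{Proof of Lemma \ref{lem:restart}}

Let $G$ be the largest value of $\norm{g_k}$ during (R1). Velocities there have norm at most $j^{-24}G$, so the displacement is at most $j^{-12}G$. Thus $G\le O(B)+2j^{-12}G$, which gives $G=O(B)$. The velocity after (R1) is $-j^{-24}\hat y$, where $\hat y=O(B)$ is the average of $g_k$ over (R1). Part (R2) moves the iterate by $-j^2\hat y$. In a calm epoch, \eqref{eq:calm} with $|I|=j^{12}$ gives $\hat y=\bar g(\theta)+O(j^{-3}B)$. This proves the formula for $\theta'$.

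The same argument shows that, during the $O(j^2)$ steps of (R3), $g_k=O(j^2B)$, the velocity is $O(j^{-24}B)$, and the displacement is $O(j^{-22}B)$. The number of reversals is odd. The term $-j^{-28}g_{t_i}$ is reversed $2j\tau+1-i\tau$ times after it is added, and $\tau$ is odd. The velocity after (R3) is therefore exactly
\[
j^{-24}\hat y+j^{-28}\sum_{i=1}^{2j}(-1)^ig_{t_i}.
\]
In (R4), the first term cancels the displacement of (R2). Hence
\[
\theta''=\theta+j^{-2}\sum_{i=1}^{2j}(-1)^ig_{t_i}+O(j^{-12}B).
\]
By homogeneity and the Lipschitz property, $g_{t_i}=\norm{\theta'}g^\circ(\omega;O_{t_i})+O(B)$. Substituting proves the formula for $\theta''$. The bounds on the intermediate iterates follow because (R2) and (R4) move along straight lines. They do not use calmness. \qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}

Let $\Theta$ be the set of roots. By Assumption~\ref{as:zero} and homogeneity, $\norm{\bar g(\theta)}\ge c\norm\theta-C$ for some $c>0$. So $\Theta$ is compact, and by Assumption~\ref{as:regular} it is finite. Choose $\eta>0$ such that $\bar g$ is affine on the closed ball of radius $4\eta$ about each root. By compactness and the linear lower bound, there is $c_0>0$ such that
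\begin{equation}\label{eq:away}
\norm{\bar g(\theta)}\ge c_0(1+\norm\theta)\qquad\text{whenever }\operatorname{dist}(\theta,\Theta)\ge\eta.
\end{equation}
If $\Theta$ is empty, this holds for all $\theta$.

Let $k_j$ be the starting time of epoch $j$. Cycle $i$ has length $2^{O(j^4)}\varepsilon_i^{-2}$, and $L>j^5$ for large $j$. Hence
\begin{equation}\label{eq:time}
\log_2k_j=j^5+O(j^4).
\end{equation}
By Lemmas~\ref{lem:cycle}(a) and~\ref{lem:restart}, on every sample path the end point of restart $j$ satisfies
\begin{equation}\label{eq:apriori}
\log(1+\norm{\theta''})=O\big(j^52^{(j-1)^2}\big)=o(L).
\end{equation}

If $\Theta\neq\emptyset$, let $\ts_j$ be a root nearest to $\theta_{k_j}$, with ties broken by a fixed rule. We call epoch $j$ \emph{lucky} if $\|Y-\ts_j\|<\eta$. For a root $\ts$, define
\[
\mathcal K(\ts)=\{x:\ \norm{x-t\ts}\le2\eta t\ \text{ for some }t\ge1\}.
\]
We first prove three lemmas.

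\begin{lemma}\label{lem:prob}
Epoch $j$ fails to be calm with probability $O(e^{-j})$. If $\Theta\ne\emptyset$, there is $p>0$ such that, for large $j$, epoch $j$ is lucky with conditional probability at least $p$ given all samples before its part (R3).
\end{lemma}

\begin{proof}
By the Poisson equation for a finite irreducible chain, each inner sum in \eqref{eq:calm} is a martingale with bounded increments plus a bounded term. Azuma's inequality shows that a given interval violates \eqref{eq:calm} with probability $O(e^{-cj^6})$. By \eqref{eq:time}, there are $2^{O(j^5)}$ intervals. A union bound proves the first claim.

The samples before (R3) determine $\omega$ and $\ts_j$. The last of them and the samples at $t_1,\dots,t_{2j}$ are spaced $\tau=2j+1$ apart. The chain mixes geometrically, so the conditional law of $(O_{t_1},\dots,O_{t_{2j}})$ is within $O(je^{-cj})$ of $\mu^{\otimes2j}$ in total variation.

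Under $\mu^{\otimes2j}$, pairing consecutive terms writes $Y$ as $j^{-1/2}$ times a sum of $j$ independent, bounded, centered vectors with covariance $\Sigma(\omega)$. Along any sequence with $j\to\infty$ and $\omega\to\omega_0$, the Lindeberg theorem gives $Y\Rightarrow\mathcal N(0,\Sigma(\omega_0))$. By Assumption~\ref{as:noise}, this limit gives positive mass to every open ball. The sphere is compact and $\Theta$ is finite, so the probability of being lucky is bounded below uniformly for large $j$.
\end{proof}

\begin{lemma}\label{lem:enter}
Let $j$ be large and let epoch $j$ be calm.
\begin{itemize}
\item[(a)] If the epoch is lucky, then $\theta''\in\mathcal K(\ts_j)$.
\item[(b)] If $\|\theta_{k_j}-\ts\|\le j^{-3}$ for a root $\ts$, then all iterates of the restart are within $O(1/j)$ of $\ts$. In particular, $\theta''\in\mathcal K(\ts)$.
\end{itemize}
\end{lemma}

\begin{proof}
Write $\theta=\theta_{k_j}$ and $B=1+\norm\theta$. For (a), take $t=1+\lambda$. Lemma~\ref{lem:restart} gives
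\[
\|\theta''-t\ts_j\|\le\|\theta-\ts_j\|+\lambda\eta+O(B/j).
\]
If $\|\theta-\ts_j\|<\eta$, then $B=O(1)$, and the right side is at most $\eta t+O(1/j)\le2\eta t$. Otherwise, \eqref{eq:away} and Lemma~\ref{lem:restart} give $\norm{\theta'}\ge c_0j^2B/2$, so $B=O(\lambda/\sqrt j)$. The right side is then at most $\lambda\eta+O(B)\le2\eta t$.

For (b), we have $B=O(1)$ and $j^2\norm{\bar g(\theta)}\le2/j$, so $\theta'=\ts+O(1/j)$. Since $\norm Y\le2\sqrt{2j}$, also $\lambda\norm Y=O(1/j)$. The claim follows from Lemma~\ref{lem:restart}.
\end{proof}

\begin{lemma}\label{lem:descent}
Let $j$ be large, let epoch $j$ be calm, and suppose that $\theta''\in\mathcal K(\ts)$. Then every iterate of cycle $i$ is within
\[
2(3/5)^i\norm{\theta''-\ts}+3\varepsilon_i/j
\]
of $\ts$. Moreover, $\|\theta_{k_{j+1}}-\ts\|\le(j+1)^{-3}$.
\end{lemma}

\begin{proof}
Let $A$ be the matrix of $\bar g$ near $\ts$. It is invertible and $\norm A\le2$. The map $\bar g^\circ$ is positively homogeneous and affine on the ball of radius $4\eta$ about $\ts$. It is therefore linear on the cone generated by that ball, and
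\begin{equation}\label{eq:cone}
\bar g(x)=A(x-\ts)\qquad\text{whenever }\norm{x-t\ts}\le4\eta t\text{ for some }t>0.
\end{equation}

Let $\vartheta_0=\theta''$, and let $\vartheta_{i+1}$ be the end point of cycle $i$. Choose $\ell_0\ge1$ with $\norm{\vartheta_0-\ell_0\ts}\le2\eta\ell_0$, and put $\ell_{i+1}=(\ell_i+1)/2$. Fix $C_1$ such that $\norm{\bar g(x)}+1+\norm x\le C_1t$ whenever $t\ge1$ and $\norm{x-t\ts}\le3\eta t$. We claim that
\begin{equation}\label{eq:stay}
\norm{\vartheta_i-\ell_i\ts}\le(2\eta+2C_1i\xi)\,\ell_i\qquad(0\le i\le L).
\end{equation}
Since $L\xi\to0$, the right side is at most $3\eta\ell_i$ for large $j$.

Suppose that \eqref{eq:stay} holds for some $i<L$. Then $\xi\norm{\bar g(\vartheta_i)}\le C_1\xi\ell_i\le\eta\ell_i$. By \eqref{eq:cone}, Lemma~\ref{lem:cycle}(b) applies and gives
\[
\vartheta_{i+1}=\tfrac12(\vartheta_i+\ts)+e_i,\qquad \norm{e_i}\le E_i:=\xi\big(\norm{\bar g(\vartheta_i)}+\varepsilon_i(1+\norm{\vartheta_i})\big)\le C_1\xi\ell_i.
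\]
Now $\vartheta_{i+1}-\ell_{i+1}\ts=\frac12(\vartheta_i-\ell_i\ts)+e_i$ and $\ell_i\le2\ell_{i+1}$. This proves \eqref{eq:stay} for $i+1$.

Put $\Delta_i=\norm{\vartheta_i-\ts}$. For large $j$,
\[
E_i\le3\xi\Delta_i+\xi\varepsilon_i(1+\norm\ts)\le\tfrac1{10}(\Delta_i+\varepsilon_i/j).
\]
So $\Delta_{i+1}\le\frac35\Delta_i+\frac1{10}\varepsilon_i/j$. Since $\varepsilon_{i+1}\ge\frac7{10}\varepsilon_i$, induction gives $\Delta_i\le(3/5)^i\Delta_0+\varepsilon_i/j$. By Lemma~\ref{lem:cycle}(b), the iterates of cycle $i$ are within $\Delta_i+E_i$ of $\ts$, which proves the first claim. Finally, \eqref{eq:apriori} gives $\Delta_L\le e^{-L/4}+2^{-j^5/2}\le(j+1)^{-3}$ for large $j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For (a), let $\mathcal E_J$ be the event that every epoch $j\ge J$ is calm and that some epoch in $[J,2J)$ is lucky. For large $J$, Lemma~\ref{lem:prob} gives
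\begin{equation}\label{eq:event}
\mathbb P(\mathcal E_J)\ge1-O(e^{-J})-(1-p)^J.
\end{equation}
Work on $\mathcal E_J$. By Lemmas~\ref{lem:enter}(a) and~\ref{lem:descent}, a lucky epoch $j\in[J,2J)$ ends within $(j+1)^{-3}$ of a root $\ts$. By Lemmas~\ref{lem:enter}(b) and~\ref{lem:descent} and induction, every later epoch does the same, with the same root.

Consequently, in each epoch $j\ge2J$, the error $\norm{\theta_k-\ts}$ is $O(1/j)$ during the restart. It is $O(\varepsilon_i/j)$ during cycle $i$, because $(3/5)^i\le\varepsilon_i$. Thus $\theta_k\to\ts$ on $\mathcal E_J$. Letting $J\to\infty$ in \eqref{eq:event} proves almost sure convergence.

For the rate, the errors in cycle $i$ sum to at most $2^{O(j^4)}\varepsilon_i^{-1}$. There are $2^{j^2}$ cycles, and the restart has $O(j^{26})$ steps. So the errors in epoch $j\ge2J$ sum to at most $2^{j^5/2+O(j^4)}$. Let $T\ge2k_{2J}$ lie in epoch $j$. By \eqref{eq:time},
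\[
\norm{\theta_{\mathrm{out}}-\ts}\le\frac2T\sum_{T/2<k\le T}\norm{\theta_k-\ts}\le\frac{2^{j^5/2+O(j^4)}}T\le\frac{\exp\big(O((\log T)^{4/5})\big)}{\sqrt T}.
\]
Take $J=\lceil C'\log(2/\delta)\rceil$ with $C'$ large. Then $\mathbb P(\mathcal E_J)\ge1-\delta$ and $2k_{2J}\le\exp(C\log^5(2/\delta))$. This proves (a).

For (b), Lemma~\ref{lem:prob} and the Borel--Cantelli lemma show that almost surely all late epochs are calm. In each of them, \eqref{eq:away} and Lemma~\ref{lem:restart} give $\norm{\theta'}\ge c_0j^2/2$.
\end{proof}

\section{Proof of Theorem \ref{thm:vanilla}}

\emph{The instance.} Take one state and $\gamma=1/2$. The behavior policy chooses uniformly among five actions with features $0,\,2e_1,\,-e_1,\,4e_2,\,-2e_2$, so the samples are independent. A sixth action has feature $\psi=(-10,30)^T$ and is not played. Dividing all features by $32$ restores the normalization and only rescales $\theta$ and the step sizes, so we work with these values.

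Let $\ts=e_2$, where $\psi$ is strictly greedy. Choose the rewards so that the five values of $g(\ts;\cdot)$ are $0,\,2e_1,\,-2e_1,\,0,\,0$. Then $\ts$ is a root. With $V(\theta)=\max_u\Phi(u)^T\theta$, we have
\[
\bar g(\theta)=S\theta-\gamma V(\theta)\bar\phi-f,\qquad S=\operatorname{diag}(1,4),\qquad\bar\phi=(1/5,\,2/5)^T,
\]
where $f$ depends only on the rewards.

Every root has the form $S^{-1}(f+\gamma t\bar\phi)$, where $t=V(S^{-1}(f+\gamma t\bar\phi))$. The right side of this scalar equation is a maximum of affine functions of $t$ with slopes $\gamma\Phi(u)^TS^{-1}\bar\phi\le1/2$. So the root is unique. The same argument with $f=0$ gives Assumption~\ref{as:zero}. Near $\ts$, the matrix of $\bar g$ is
\[
A=S-\gamma\bar\phi\psi^T=\begin{pmatrix}2&-3\\2&-2\end{pmatrix}.
\]
Its eigenvalues are $\pm\mathrm i\sqrt2$, so Assumption~\ref{as:regular} holds.

For $\omega\ne0$ we have $V(\omega)>0$. The scalars $\Phi(u)^T\omega-\gamma V(\omega)$ therefore cannot vanish for both features on the same axis. Hence $g^\circ(\omega;\cdot)$ takes the value $0$ and a nonzero value on each axis. This gives Assumption~\ref{as:noise}.

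\emph{Failure of convergence.} The argument is in the spirit of \citet{pemantle}. Suppose that $\theta_k\to\ts$ almost surely. If only finitely many $a_k$ were nonzero, then with positive probability all those steps would draw the zero feature, and the iterate would stay at $\theta_0$. So infinitely many $a_k$ are nonzero.

Choose $\nu\in\mathbb C^2\setminus\{0\}$ with $\nu^TA=\mathrm i\sqrt2\,\nu^T$. Then $\nu_1\neq0$, so $\nu^Tg(\ts;O)$ has positive variance. Let $\mathcal B$ be a ball about $\ts$ on which $\bar g$ is affine and the variance of $\nu^Tg(\theta;O)$ is bounded below. Put $\tilde\theta_k=\theta_k$ if $\theta_k\in\mathcal B$, and $\tilde\theta_k=\ts$ otherwise. The variables
\[
Z_k=\nu^T\big(g(\tilde\theta_k;O_k)-\bar g(\tilde\theta_k)\big)
\]
are bounded martingale differences whose conditional variances are bounded below.

Fix $m$. For $k\ge m$ let $\Pi_k=\prod_{l=m}^{k-1}(1-\mathrm i\sqrt2\,a_l)$, so that $|\Pi_k|\ge1$. Define
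\[
X_k=\nu^T(\tilde\theta_m-\ts)-\sum_{l=m}^{k-1}\frac{a_lZ_l}{\Pi_{l+1}},\qquad W_k=|X_m|^2+\sum_{l=m}^{k-1}\frac{a_l^2}{|\Pi_{l+1}|^2}.
\]
If $\theta_k\in\mathcal B$ for all $k\ge m$, then $X_k=\nu^T(\theta_k-\ts)/\Pi_k$, which tends to $0$. Thus $\mathbb P(X_k\to0)$ tends to $1$ as $m\to\infty$.

On the other hand, condition on the samples before time $m$. Orthogonality of the increments gives $\mathbb E|X_k|^2\ge cW_k$, and Burkholder's inequality gives $\mathbb E|X_k|^4\le CW_k^2$. By the Paley--Zygmund inequality,
\[
\mathbb P\big(|X_k|^2\ge cW_k/2\big)\ge c'>0,
\]
with $c'$ independent of $m$ and $k$. Some $a_l$ with $l\ge m$ is nonzero, so $W_k$ is eventually bounded below by a positive deterministic number. Hence $\mathbb P(X_k\to0)\le1-c'$ for every $m$, a contradiction. \qed

\section{Proof of Theorem \ref{thm:noise}}

We attach a second state to Example~\ref{ex}. Let $\gamma=3/4$, and index the two instances by $s\in\{1,-1\}$. At each state, the behavior policy plays the two actions below with equal probability.
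\begin{center}
\begin{tabular}{cccc}
state & feature & reward & next state\\\hline
1 & $0$ & $0$ & 2\\
1 & $e_1/2$ & $-1$ & 1\\
2 & $s\,e_2/4$ & $0$ & 2\\
2 & $e_2/4$ & $-1$ & 1
\end{tabular}
\end{center}
State 1 also has an unplayed action with feature $e_1$. State 2 has two unplayed actions with features $\pm e_2$. The sample chain is irreducible and aperiodic, and $\mu$ is uniform on the four rows. For $\theta=(y,z)$ and $y^+=\max(y,0)$,
\[
8\,\bar g_1(\theta)=1+\tfrac12y-\tfrac34y^+,\qquad 16\,\bar g_2(\theta)=1-\tfrac34y^++\tfrac12z-\tfrac34s|z|.
\]

The first component vanishes exactly at $y=-2$ and $y=4$. At these points, $1-\frac34y^+$ equals $1$ and $-2$, respectively. The function $\frac12z-\frac34s|z|$ has range $(-\infty,0]$ if $s=1$, and range $[0,\infty)$ if $s=-1$. So both instances have roots. Every root has $y=-2$ when $s=1$, and $y=4$ when $s=-1$.

At each root, $y$ and $z$ are nonzero, and the matrix of $\bar g$ is triangular with nonzero diagonal. Without rewards, the first equation forces $y=0$ and then the second forces $z=0$. Thus Assumptions~\ref{as:zero} and~\ref{as:regular} hold.

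The sample chain does not depend on $s$. The first component of $g(\theta;o)$ depends on neither $z$ nor $s$. Under any schedule, the first coordinate of $(\theta_k)$ therefore has the same law in both instances. The events that it converges to $-2$ and to $4$ are disjoint, so one of them has probability at most $1/2$. \qed

\end{document}
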